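# A Data-Rate Theorem for Local Exponential Leader-Follower Consensus of Identical Nonlinear Agents with Unknown Constant Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much communication identical nonlinear agents need in order to synchronise exponentially with a leader when their dynamics depend on an unknown constant parameter in a compact set. The agents are undisturbed, have Lipschitz and uniformly $C^1$ dynamics, and measure their own states. They broadcast finite packets over a connected undirected graph, on a common clock and subject to a dwell time. Suppose that, for each parameter value, the linearised dynamics can be stabilised faster than the required rate. Then local exponential consensus is achievable when the network capacity exceeds an entropy of the leader's flow, maximised over the parameter, and is impossible below it. The threshold is the same as when the parameter is revealed to the agents, although estimating the leader's state from its messages can require arbitrarily more. For agents with a constant input matrix satisfying a Riccati inequality, the same capacity gives consensus from any initial disagreement.

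## I. Introduction

The agents of a Multi-Agent System (MAS) must exchange information to cooperate, and each exchange consumes energy and bandwidth. It is therefore natural to ask how little communication is enough, particularly when the dynamics are imperfectly known.

Event-triggered control approaches this question through a Communication Triggering Condition (CTC). In model-based designs, agents run estimators of their neighbours and broadcast when an estimation error becomes too large [2]–[4]. Marchand, Andrieu, Bertrand and Piet-Lahanier [1] treated underactuated nonlinear agents whose estimators use an incorrect parameter value. Their first CTC gives exponential consensus but does not exclude Zeno behaviour. Their second gives a positive inter-event time but only practical consensus. Both transmit exact real vectors. This raises the question of whether parameter uncertainty has an unavoidable cost in communication.

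For known models, such limits are the subject of data-rate theorems [5]. Exponential state estimation is governed by estimation entropy [6], [7]. Estimation with an error proportional to the initial error is governed by restoration entropy [8], [9]. Synchronisation of known nonlinear systems under rate constraints is studied in [10]–[12].

For stabilisation with interval or random coefficients, which may vary in time, the required rate grows with the uncertainty [13], [14]. For uncertain nonlinear MAS in strict-feedback form, [15] obtains practical output consensus with finite packets. We know of no exact threshold for exponential consensus of uncertain nonlinear agents.

This paper gives that threshold for identical, undisturbed agents with a constant parameter in a compact set. The results are as follows, under the connectivity and regularity assumptions of Section III.

- Theorem 1 gives necessary conditions and sufficient conditions for local exponential consensus. They differ only in boundary cases. The dynamics need not be input-affine, and no common Lyapunov function is required.
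- Corollary 1 shows that if a rate is locally achievable for each *known* parameter value, then every smaller rate is locally achievable on the *same network* with the parameter *unknown*. For stabilisable agents it also gives the critical dwell time.
- Theorem 2 removes the restriction on the initial disagreement for the dynamics and Riccati condition of [1].
- Proposition 1 gives examples in which estimating the leader's state from its messages needs arbitrarily more capacity than consensus does.

The proof borrows several ideas. A follower decodes residues of the leader's state using its own state as side information, as in Wyner–Ziv coding [16] and its applications to averaging and distributed optimisation [17], [18]. The quantiser is rescaled as in [19], and the entropy lower bound adapts the counting arguments of [6], [8]. Candidate models are discarded as in unfalsified control [20], and are tested only when they disagree, as in [21].

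The main difficulty is that a wrong model can cause a decoding error which the follower does not notice. Moreover, an underactuated follower cannot test a model in every direction. The key step, Lemma 5, shows that agreement of the *input-to-state maps* of the remaining models is enough for correct decoding.

Section II states the problem, Section III the results, and Section IV two examples. The theorems are proved in the Appendix.

**Notations.** The Euclidean norm and its induced matrix norm are written $|\cdot|$, and $\mathbb B$ is the closed unit ball. For $\Psi\in\mathbb R^{n\times n}$ with singular values $\sigma_l$, let $\omega(\Psi)=\prod_l\max\{1,\sigma_l\}$. This is the largest norm of an exterior power of $\Psi$, of order $0$ to $n$, so $\omega$ is submultiplicative. Capacities and entropies are in nats per unit time.

## II. Problem Statement

### A. System description

The MAS consists of a leader and $N-1\ge1$ followers:

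$$\dot x_1=f(x_1,0,\theta),\qquad \dot x_i=f(x_i,u_i,\theta),\quad i=2,\dots,N,\tag{1}$$

with $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^m$. The unknown constant $\theta$ belongs to a compact metric space $\Omega$, which may be infinite-dimensional. We write $r_i=x_i-x_1$ and denote the leader's flow by $\varphi^\theta_t$.

The leader starts in a nonempty open set $X$ that is forward invariant for every $\theta$. The choice $X=\mathbb R^n$ is allowed. The agents are the vertices of a communication graph $\mathcal G$.

### B. Limitation of communications

The agents share a clock with ticks $0,h,2h,\dots$. At each tick, an agent either stays silent or broadcasts one of $M\ge1$ possible packets, which its neighbours receive without error. Two broadcasts by the same agent must be separated by at least the *dwell time* $\tau$, a positive multiple of $h$. Zeno behaviour is thus excluded.

Both the content and the timing of a packet carry information [22]. The *capacity* of this constrained channel [23] is the unique $C>0$ such that

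$$e^{-Ch}+Me^{-C\tau}=1.\tag{2}$$

### C. Structure of the distributed control laws

A *protocol* is a set of deterministic causal rules by which each agent computes its input and broadcasts from its own state history and the packets it has received. The rules may depend on $f$, $\Omega$, $X$ and the network, but not on $\theta$. This covers every CTC that is evaluated on the clock and respects the constraints above.

**Definition 1.** A rate $\lambda>0$ is *achievable on* $\Omega'\subset\Omega$ if there exist $k_1\ge1$ and $\delta^*>0$ with the following property. For each $\delta\in(0,\delta^*]$ there is a protocol ensuring

$$\max\{|r_i(t)|,|u_i(t)|\}\le k_1\delta e^{-\lambda t},\qquad t\ge0,\quad i=2,\dots,N,\tag{3}$$

whenever $\theta\in\Omega'$, $x_1(0)\in X$ and $\max_i|r_i(0)|\le\delta$.

As in fine observability [8], [9], the protocol knows the bound $\delta$, and $k_1$ is independent of it. The case $\Omega'=\{\theta\}$ is the problem with a known parameter.

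## III. Exponential Consensus

### A. Additional assumptions

#### 1) Graph connectivity

**Assumption 1.** $\mathcal G$ is undirected and has a spanning tree.

#### 2) Regularity of the dynamics

**Assumption 2.** The map $f$ is $C^1$ in $(x,u)$, with $|\partial_xf|\le\ell$ and $|\partial_uf|\le\ell$. The maps $f$, $\partial_xf$ and $\partial_uf$ are uniformly continuous on the set where $\operatorname{dist}(x,X)\le1$, $|u|\le1$ and $\theta\in\Omega$.

If $X$ is bounded, uniform continuity follows from continuity.

#### 3) Stabilisability and entropy of individual dynamics

For $x\in X$, let $\Sigma_{\theta,x}$ be the linearised system

$$\dot\xi=A_{\theta,x}(t)\xi+B_{\theta,x}(t)v,$$

where $A_{\theta,x}(t)$ and $B_{\theta,x}(t)$ are $\partial_xf$ and $\partial_uf$ at $(\varphi^\theta_t(x),0,\theta)$.

We call $\theta$ *$\mu$-stabilisable* if there is a constant $c$ such that, for every $x\in X$ and every $\xi(0)$, some measurable input $v$ of $\Sigma_{\theta,x}$ gives

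$$\max\{|\xi(t)|,|v(t)|\}\le ce^{-\mu t}|\xi(0)|,\qquad t\ge0.\tag{4}$$

This input may depend on $\theta$. Define also

$$a_\theta(t)=\sup_{x\in X}\ln\omega\big(e^{\lambda t}D\varphi^\theta_t(x)\big),\qquad H_\lambda(\theta)=\lim_{t\to\infty}\frac{a_\theta(t)}{t}.\tag{5}$$

The limit exists because $a_\theta$ is subadditive and $0\le a_\theta(t)\le n(\ell+\lambda)t$. For $\lambda=0$, (5) is the singular-value formula for restoration entropy [8], [9]. The shift by $\lambda$ is familiar from estimation entropy [6], [7].

### B. Local consensus at the minimal capacity

The proposed protocol keeps a finite list of candidate models. At regular times, the leader sends residues of its quantised state, which are relayed along a spanning tree. Each follower uses one candidate to predict its *disagreement* with the leader, decodes around this prediction, and applies a stabilising input.

A triggering condition, (11) below, compares the input-to-state maps of the candidates. When two of them differ, one follower performs a small experiment, a candidate is deleted, and the quantiser restarts at a larger scale. This happens finitely often, so it affects only the constants $k_1$ and $\delta^*$.

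**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\lambda>0$.*

*(i) If $\lambda$ is achievable on $\{\theta\}$, then $\theta$ is $\lambda$-stabilisable and $H_\lambda(\theta)\le C$.*

*(ii) Suppose that each $\theta\in\Omega$ is $\mu_\theta$-stabilisable for some $\mu_\theta>\lambda$ and satisfies $H_\lambda(\theta)<C$. Then $\lambda$ is achievable on $\Omega$.*

*Proof.* See Appendices B and C. ∎

**Corollary 1.** *Let Assumptions 1 and 2 hold.*

*(a) If $\lambda$ is achievable on $\{\theta\}$ for each $\theta\in\Omega$, then every $\lambda'\in(0,\lambda)$ is achievable on $\Omega$ with the same $h$, $M$ and $\tau$.*

*(b) Suppose that each $\theta$ is $\mu_\theta$-stabilisable for some $\mu_\theta>\lambda$. Let $H=\sup_\theta H_\lambda(\theta)$ and*

$$\tau^*=\frac1H\ln\frac{M}{1-e^{-Hh}},$$

*with $\tau^*=\infty$ if $H=0$. Then $\lambda$ is achievable on $\Omega$ if $\tau<\tau^*$, and is not if $\tau>\tau^*$.*

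*Proof.* For $0<s\le1$ we have $\omega(s\Psi)\le\max\{1,s\,\omega(\Psi)\}$. In case (a), Theorem 1(i) therefore gives

$$H_{\lambda'}(\theta)\le\max\{0,\,C-(\lambda-\lambda')\}<C.$$

Each $\theta$ is also $\lambda$-stabilisable, so Theorem 1(ii) applies at rate $\lambda'$.

For (b), the left side of (2) is decreasing in $C$. Hence $\tau<\tau^*$ means $C>H$, and $\tau>\tau^*$ means $C<H$. ∎

**Remark 1.** Theorem 1 uses uniform continuity only through Lemma 1. That lemma is immediate for $f=A(\theta)x+B(\theta)u$ with continuous $A,B$ and $X=\mathbb R^n$, so the theorem covers these systems too. Here $H_\lambda(\theta)=\sum_l\max\{0,\operatorname{Re}\nu_l+\lambda\}$, where the $\nu_l$ are the eigenvalues of $A(\theta)$. This is the classical data rate for a known linear plant [5].

**Remark 2.** Uncertainty does affect the transient of the protocol. The constant $k_1$ obtained below is exponential in the number of candidates, and that number can be very large. The theorem identifies a fundamental limit and makes no claim of computational efficiency.

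### C. Consensus from any initial disagreement

The next assumption is the dynamics and stabilisability condition of [1].

**Assumption 3.** We have $f(x,u,\theta)=f_0(x,\theta)+Bu$, and there are a matrix $P>0$ and scalars $\rho,q>0$ such that, on $\mathbb R^n\times\Omega$,

$$\partial_xf_0^\top P+P\,\partial_xf_0-\rho PBB^\top P\le-qP.$$

**Theorem 2.** *Let Assumptions 1–3 hold, let $0<\lambda<q/2$, and suppose that $H_\lambda(\theta)<C$ for all $\theta\in\Omega$. Then a single protocol ensures*

$$\sup_{t\ge0}e^{\lambda t}\big(|r_i(t)|+|u_i(t)|\big)<\infty,\qquad i=2,\dots,N,$$

*for every $\theta\in\Omega$, every $x_1(0)\in X$ and all initial states of the followers.*

*Proof.* See Appendix D. ∎

## IV. Examples

### A. The oscillator of [1]

Take $X=\mathbb R^2$, $\Omega=[0,1/2]$ and

$$f_0(z,\theta)=\begin{pmatrix}z_2+\theta\cos z_2\\-z_1+\theta\cos z_2+\theta^2\cos z_1\sin z_1\end{pmatrix},\quad B=\begin{pmatrix}0\\-1\end{pmatrix},\quad P=\begin{pmatrix}5&2\\2&1\end{pmatrix}.$$

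The kernel of $B^\top P$ is spanned by $v=(1,-2)^\top$. We have $v^\top Pv=1$ and

$$2v^\top P\,\partial_zf_0\,v=-4(1-\theta\sin z_2)\le-2.$$

Since the Jacobian is bounded, a Schur complement shows that Assumption 3 holds for any $q\in(0,2)$ and large enough $\rho$.

The Jacobian has trace at most $1/2$. By Gershgorin's theorem, its symmetric part has eigenvalues at most $7/8$. Thus

$$H_\lambda(\theta)\le\max\{7/8+\lambda,\ 1/2+2\lambda\},$$

and $H_{1/2}(\theta)\le3/2$.

Let $h=0.01$ s, $M=256$ and $\tau=6$ s. Since $e^{-0.015}+256e^{-9}>1$, we have $C>3/2$. By Theorem 2, one-byte packets sent at least six seconds apart suffice for exponential consensus at rate $1/2$, from every initial state and without knowledge of $\theta$.

### B. Consensus can be much cheaper than estimation

Take $x=(y,\zeta)\in X=\mathbb R^2$, $\Omega=[-1,1]^p$ and

$$f(x,u,\theta)=\Big(1,\ \sum_{l=1}^p\theta_l\cos(ly)\Big)^{\!\top}+u.$$

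**Proposition 1.** *For this system, under Assumption 1, the conclusion of Theorem 2 holds whenever $C>2\lambda$. On the other hand, let $x_1(0)=0$, and let $\hat x(t)$ depend only on $t$ and the leader's broadcasts up to time $t$. If $\sup_te^{\lambda t}|\hat x(t)-x_1(t)|<\infty$ for every $\theta\in\Omega$, then $C\ge p\lambda$.*

*Proof.* Assumption 3 holds with $P=I$ and any $q$. The matrix $D\varphi^\theta_t$ is triangular, with unit diagonal and a bounded off-diagonal entry. Hence $H_\lambda(\theta)=2\lambda$, which gives the first claim.

Let $\Omega_k$ be the set of parameters for which the supremum is at most $k$. The leader satisfies $\zeta(s)=\sum_l\theta_l\sin(ls)/l$. By orthogonality on $[t-2\pi,t]$, two parameters in $\Omega_k$ that produce the same broadcasts up to time $t$ differ by $O(e^{-\lambda t})$. By Lemma 3(a), $\Omega_k$ has outer measure $O(e^{(C-p\lambda)t})$. If $C<p\lambda$, every $\Omega_k$ is null, contradicting $\Omega=\bigcup_{k\in\mathbb N}\Omega_k$. ∎

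For $p>2$, a design that makes a message-based estimate of the leader converge at rate $\lambda$ therefore cannot reach the consensus threshold.

## V. Conclusion

For identical agents satisfying the stated regularity and stabilisability conditions, an unknown constant parameter in a compact set does not raise the capacity threshold for local exponential consensus. Under the Riccati condition of [1], any capacity above that threshold also gives convergence from arbitrary initial disagreement.

The boundary cases of Theorem 1 remain open. The proofs rely on exact local measurements, a common clock, error-free links and the absence of disturbances. Relaxing these conditions and finding the smallest possible overshoot are natural next steps.

## VI. Appendix

### A. Preliminary lemmas

Grönwall's inequality gives

$$|r_i(t)|\le e^{\ell(t-s)}\Big(|r_i(s)|+\sup_{[s,t)}|u_i|\Big),\qquad t\ge s,\tag{6}$$

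and the same bound for solutions of $\Sigma_{\theta,x}$. For $x\in X$ and $x'\in\mathbb R^n$, it also gives

$$|\varphi^\theta_t(x)-\varphi^{\theta'}_t(x')|\le e^{\ell t}\Big(|x-x'|+t\sup_X|f(\cdot,0,\theta)-f(\cdot,0,\theta')|\Big).\tag{7}$$

**Lemma 1.** *For all $W,\varepsilon>0$ there is $\eta>0$ with the following property. Let $x,x'\in X$ and $t\in[0,W]$, and let $|x-x'|$, $\operatorname{dist}(\theta,\theta')$, $|r|$ and $|u|$ be at most $\eta$. Then the two Jacobians of $f$ at $(\varphi^\theta_t(x)+r,u,\theta)$ are within $\varepsilon$ of $A_{\theta',x'}(t)$ and $B_{\theta',x'}(t)$. Consequently,*

$$f(\varphi^\theta_t(x)+r,u,\theta)-f(\varphi^\theta_t(x),0,\theta)=A_{\theta',x'}(t)r+B_{\theta',x'}(t)u+e,$$

*with $|e|\le\varepsilon(|r|+|u|)$.*

*Proof.* Combine (7) with Assumption 2, then integrate the Jacobians along the segment from $(0,0)$ to $(r,u)$. ∎

**Lemma 2.** *Under the hypotheses of Theorem 1(ii), there are $R_0\in(0,C)$, $\mu>\lambda$ and $c\ge1$ such that every $\theta\in\Omega$ is $\mu$-stabilisable with constant $c$ and satisfies $a_\theta(t)\le R_0t+c$ for all $t\ge0$.*

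*Proof.* Fix $\theta$. Choose $t_\theta$ so large that $a_\theta(t_\theta)<Ct_\theta$ and that its stabilising inputs give $|\xi(t_\theta)|\le\frac14e^{-\lambda t_\theta}|\xi(0)|$.

By Lemma 1, there are $R_\theta<C$ and a neighbourhood of $\theta$ on which $a_{\theta'}(t_\theta)\le R_\theta t_\theta$. After shrinking this neighbourhood, the same inputs applied to $\Sigma_{\theta',x}$ give $|\xi(t_\theta)|\le\frac12e^{-\lambda t_\theta}|\xi(0)|$ for all $x\in X$.

Subadditivity yields the entropy bound on the neighbourhood. Since $X$ is forward invariant, the inputs can be concatenated, which yields (4) with $\mu=\lambda+(\ln2)/t_\theta$. A finite subcover of $\Omega$ completes the proof. ∎

Fix a spanning tree rooted at the leader, and number the agents so that agent 2 is a child of the leader.

**Lemma 3.** *(a) An agent has at most $e^{C(t+h+\tau)}$ possible broadcast histories on $[0,t]$.*

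*(b) For $0<R<C$, there is a frame length $F$ with the following property. If $T\ge NF$ is a multiple of $F$, the leader can issue a word, meaning an integer in $[1,e^{RT}]$, every $T$ units of time, and every follower receives it within time $2T$. In addition, each agent can broadcast one flag bit per frame.*

*Proof.* The number $n_j$ of admissible histories over $j$ ticks satisfies $n_j=n_{j-1}+Mn_{j-\tau/h}$, with $n_j=1$ for $j\le0$. Induction from $-\tau/h<j\le0$, using (2), gives

$$e^{Cjh}\le n_j\le e^{C(jh+\tau)}.$$

This proves (a).

Let a frame consist of $j$ ticks followed by a silence of length $\tau$, so that $F=jh+\tau$. For large $j$, we have $n_j\ge2\lceil e^{RF}\rceil$. A frame then carries a flag bit and one of $\lceil e^{RF}\rceil$ data symbols. The leader sends a word in $T/F$ frames, and each follower repeats its parent's data symbol one frame later. The total delay is at most $T+NF\le2T$. ∎

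Let $Q_\Delta(x)$ be a nearest point to $x$ in the grid $(\Delta/\sqrt n)\mathbb Z^n$, so that $|Q_\Delta(x)-x|\le\Delta/2$. Put $c_n=(9\sqrt n)^n$.

**Lemma 4.** *For every matrix $\Psi$, this grid has a colouring with at most $c_n\omega(\Psi)$ colours such that, for every centre $\hat z\in\mathbb R^n$, the grid points in*

$$\hat z+\Delta(\Psi\mathbb B+2\mathbb B)\tag{8}$$

*have distinct colours.*

*Proof.* Let $I+\Psi\Psi^\top=\Gamma\Gamma^\top$ be the Cholesky factorisation, with $\Gamma$ lower triangular. Since $|\Gamma^{-1}|\le1$, we have $\Gamma_{ll}\ge1$. Colour a grid point by reducing its $l$-th integer coordinate modulo $\lceil5\sqrt n\,\Gamma_{ll}\rceil$, for each $l$. The number of colours is at most

$$(6\sqrt n)^n\prod_l\sqrt{1+\sigma_l^2}\le c_n\omega(\Psi).$$

Suppose that two distinct grid points in (8) have the same colour, and write their difference as $(\Delta/\sqrt n)\nu$. Then $\nu=\sqrt n(\Psi v+v')$ with $|v|\le2$ and $|v'|\le4$. The rows of $\Gamma^{-1}[\Psi\ \ I]$ are orthonormal, so $|\Gamma^{-1}\nu|\le\sqrt{20n}<5\sqrt n$.

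If $\nu_l$ is the first nonzero entry of $\nu$, then $|(\Gamma^{-1}\nu)_l|=|\nu_l|/\Gamma_{ll}\ge5\sqrt n$. This is a contradiction. ∎

A receiver can therefore recover a grid point from its colour whenever the point lies in (8). The sender does not need to know the centre.

### B. Proof of Theorem 1(i)

*Stabilisability.* Fix $x\in X$ and a unit vector $\xi_0$. Start the leader at $x$ and the followers at $x+\delta\xi_0$. By (3), $u_2/\delta$ converges weak-* in $L^\infty$ along some sequence $\delta\to0$. Its limit $v$ can be chosen to satisfy $|v(t)|\le k_1e^{-\lambda t}$.

By Lemma 1 and variation of constants, $r_2(t)/\delta$ converges for each $t$ to the solution of $\Sigma_{\theta,x}$ with initial state $\xi_0$ and input $v$. This solution inherits the bound $k_1e^{-\lambda t}$. Hence (4) holds with $\mu=\lambda$ and $c=k_1$.

*Entropy.* Fix $x\in X$ and $t>0$, and let $\Psi=e^{\lambda t}D\varphi^\theta_t(x)$. In a basis of right singular vectors of $\Psi$, let $V$ consist of the vectors whose $l$-th coordinate lies in $(3k_1/\sigma_l)\mathbb Z\cap[0,n^{-1/2}]$ for each $l$. Then $V\subset\mathbb B$, distinct elements satisfy $|\Psi(v-v')|\ge3k_1$, and

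$$\#V\ge(3k_1\sqrt n)^{-n}\omega(\Psi).$$

For small $\delta$, the points $x+\delta v$, $v\in V$, lie in $X$, and their images under $\varphi^\theta_t$ are more than $2k_1\delta e^{-\lambda t}$ apart.

Start the followers at $x$ and the leader at $x+\delta v$. The state $x_2(t)$ depends on $v$ only through the leader's broadcast history. By (3), different elements of $V$ must produce different histories. Lemma 3(a) gives

$$\omega(\Psi)\le(3k_1\sqrt n)^ne^{C(t+h+\tau)}.$$

Taking the supremum over $x$ and letting $t\to\infty$ yields $H_\lambda(\theta)\le C$. ∎

### C. Proof of Theorem 1(ii)

#### Step 1: Constants

Take $R_0,\mu,c$ from Lemma 2 and fix $R\in(R_0,C)$. Choose $T$ as in Lemma 3(b), so large that

$$4c_ne^{R_0T+c}\le e^{RT},\qquad ce^{-(\mu-\lambda)T}\le\tfrac12.\tag{9}$$

Set $E=e^{3(\ell+\lambda)T}+1$ and $S=7cEe^{\ell T}$. Choose an integer $w\ge2$ with

$$cSe^{-(\mu-\lambda)(w-2)T}\le\frac1{6E},$$

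and define

$$W=(w+3)T,\qquad\gamma=\frac{e^{-\lambda W}}{18cSE},\qquad a=\frac{8Se^{\ell W}}{\gamma},\qquad\varepsilon=\frac{\gamma e^{-2\ell W}}{12W}.$$

Let $\eta$ be given by Lemma 1 for $(W,\varepsilon)$, and let $\Theta\subset\Omega$ be an ordered finite $\eta$-net. For the analysis, fix $\theta^*\in\Theta$ within $\eta$ of the true parameter.

Let $\mathcal I_{\theta,x}$ map an input $v\in L^\infty([2T,W];\mathbb R^m)$ to the solution of $\Sigma_{\theta,x}$ on $[2T,W]$ with $\xi(2T)=0$. Operator norms refer to the supremum norms. All selections below follow fixed rules known to every agent.

#### Step 2: Runs

The protocol alternates between *runs* and *experiments*. A run begins with a time $s_0$, a scale $\delta_0$ and a list $\mathcal L\subset\Theta$, all commonly known and satisfying

$$\theta^*\in\mathcal L,\qquad|r_i(s_0)|\le e^{-(\ell+\lambda)W}\delta_0\quad\text{for all }i.\tag{10}$$

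Put $s_k=s_0+kT$ and $\delta_k=\delta_0e^{-\lambda kT}$. We assume for now that $2ae^{\ell W}\delta_0\le\eta$, which justifies every use of Lemma 1 below. Step 5 verifies this inequality and (10).

Let $z_k=Q_{\delta_k}(x_1(s_k))$. From $z_k$, select a point $\bar z_k\in X$ within $\delta_k/2$ of it. Such a point exists, and $|\bar z_k-x_1(s_k)|\le\delta_k$.

Let $k^*\le\infty$ be the first index $k$ satisfying the triggering condition

$$\max_{\theta',\theta''\in\mathcal L}\big\|\mathcal I_{\theta',\bar z_k}-\mathcal I_{\theta'',\bar z_k}\big\|>\gamma.\tag{11}$$

For each $k\le k^*$, the leader issues word $k$, a colour of $z_k$, at time $s_k$. The followers decode it at time $s_{k+2}$. The run ends at $s_{k^*+2}$.

*Prediction.* Let $\hat\theta$ be the first element of $\mathcal L$. For $w\le k<k^*$, let $\hat\Sigma_k$ be the system $\Sigma_{\hat\theta,\bar z_{k-w}}$ with its time origin moved to $s_{k-w}$. Denote its transition matrix by $\hat\Phi_k$. Follower $i$ defines $\hat r_k$ on $[s_k,s_{k+3}]$ as the solution of $\hat\Sigma_k$ with its actual input $u_i$ and

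$$\hat r_k(s_k)=x_i(s_k)-z_k.$$

It can compute $\hat r_k(s_{k+2})$ at time $s_{k+2}$ from stored data.

*Coding.* Word $k$ uses Lemma 4 with $\Delta=\delta_k$. For $k\le w$, take $\Psi=0$ and decode with centre $x_i(s_k)$. For $k\ge w$, word $k+1$ uses

$$\Psi_k=e^{\lambda T}\hat\Phi_k(s_{k+1},s_k),\qquad\hat z=x_i(s_{k+1})-\hat r_k(s_{k+1}).$$

The matrix $\hat\Phi_k(s_{k+1},s_k)$ equals $D\varphi^{\hat\theta}_T$ at a point of $X$. Thus $\omega(\Psi_k)\le e^{R_0T+c}$, and the colour fits in one word by (9).

*Control.* The input is zero during the run until $s_{w+2}$. On $[s_{k+2},s_{k+3})$, for $w\le k<k^*$, follower $i$ applies the input given by (4) for $\hat\Sigma_k$, started at time $s_{k+2}$ from $\hat r_k(s_{k+2})$. This input exists because $X$ is forward invariant.

#### Step 3: Correctness of a run

The model $\hat\theta$ may be far from the true parameter. The next lemma shows that it nevertheless predicts the disagreement that actually occurs. Consider the bounds

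$$|r_i|,\ |u_i|\le S\delta_j\quad\text{on }[s_j,s_{j+1}).\tag{12}$$

**Lemma 5.** *Let $w\le k<k^*$ and $t\in[s_k,s_{k+3}]$. Suppose that words $0,\dots,k$ are decoded correctly and that (12) holds before time $t$. Then*

$$\big|r_i(t)-\hat r_k(t)-\hat\Phi_k(t,s_k)\big(z_k-x_1(s_k)\big)\big|\le\delta_{k+3}.\tag{13}$$

*In particular, $|r_i(t)-\hat r_k(t)|\le E\delta_{k+3}$.*

*Proof.* Put $t_0=s_{k-w+2}$ and $\bar\delta=S\delta_{k-w+2}$. Then $|r_i|$ and $|u_i|$ are at most $\bar\delta$ on $[t_0,t)$, and $\bar\delta\le Se^{\lambda W}\delta_k$.

Let $\Sigma^*$ be $\Sigma_{\theta^*,\bar z_{k-w}}$ with its time origin moved to $s_{k-w}$. By Lemma 1, $r_i$ solves $\Sigma^*$ on $[t_0,t]$ with input $u_i$ and an additive error of norm at most $2\varepsilon\bar\delta$.

Let $(\xi,v)$ be the pair given by (4) for $\Sigma^*$, started from $r_i(t_0)$ at time $t_0$. By the choice of $w$,

$$|\xi|,\ |v|\le c\bar\delta e^{-\mu(w-2)T}\le\frac{\delta_k}{6E}\quad\text{on }[s_k,t].$$

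The difference $r_i-\xi$ vanishes at $t_0$ and is driven by the input $u_i-v$, whose norm is at most $2c\bar\delta$. Let $y$ solve $\hat\Sigma_k$ with this input and $y(t_0)=0$.

Both $\theta^*$ and $\hat\theta$ belong to $\mathcal L$, and (11) is false at index $k-w$. Their input-to-state maps on $[t_0,s_{k+3}]$ therefore differ by at most $\gamma$. By causality, on $[t_0,t]$,

$$|r_i-\xi-y|\le2c\gamma\bar\delta+2\varepsilon We^{\ell W}\bar\delta\le3c\gamma\bar\delta\le\frac{\delta_k}{6E}.$$

Hence $|r_i-y|\le\delta_k/(3E)$ on $[s_k,t]$.

The function $y-\hat r_k-\hat\Phi_k(\cdot,s_k)(z_k-x_1(s_k))$ solves $\hat\Sigma_k$ with input $-v$ and initial value $y(s_k)-r_i(s_k)$. By (6), its norm is at most $e^{3\ell T}\delta_k/(2E)$. The left side of (13) is thus at most $e^{3\ell T}\delta_k/E\le\delta_{k+3}$.

The last claim follows from $e^{3\ell T}\delta_k+\delta_{k+3}=E\delta_{k+3}$. ∎

We now show that every word is decoded correctly and that (12) holds throughout the run.

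Until $s_{w+2}$, or the end of the run if earlier, the input is zero. There (6) and (10) give $|r_i|\le\delta_{w+3}$. Hence (12) holds, and words $k\le\min\{w,k^*\}$ are decoded correctly because $|z_k-x_i(s_k)|\le2\delta_k$.

Let $w\le k<k^*$. Assume that words up to $k$ are correct, that (12) holds before $s_{k+2}$, and that

$$|r_i(s_{k+2})|\le3E\delta_{k+2}.$$

These statements have just been proved for $k=w$. Lemma 5 at $t=s_{k+2}$ gives $|\hat r_k(s_{k+2})|\le4E\delta_{k+2}$. On the next interval, (4) and (6) give

$$|u_i|\le4cE\delta_{k+2},\qquad|r_i|\le e^{\ell T}(3E+4cE)\delta_{k+2}\le S\delta_{k+2}.$$

Thus (12) holds before $s_{k+3}$. By (4) and (9), $|\hat r_k(s_{k+3})|\le2E\delta_{k+3}$. Lemma 5 at $t=s_{k+3}$ then gives $|r_i(s_{k+3})|\le3E\delta_{k+3}$.

Finally, (13) at $t=s_{k+1}$ gives

$$z_{k+1}-\hat z=\big(z_{k+1}-x_1(s_{k+1})\big)-(r_i-\hat r_k)(s_{k+1})\in\delta_{k+1}(\Psi_k\mathbb B+2\mathbb B).$$

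Word $k+1$ is decoded correctly by Lemma 4, which completes the induction. In particular, if $k^*$ is finite, all agents know it at time $s_{k^*+2}$.

#### Step 4: Experiments

Suppose that $k=k^*<\infty$. Using (11), all agents select the same $\theta',\theta''\in\mathcal L$, input $v$ with $\sup|v|\le1$, and time $t^*\in[2T,W]$ such that

$$|y_{\theta'}-y_{\theta''}|>\gamma,\qquad\text{where }y_\vartheta=(\mathcal I_{\vartheta,\bar z_k}v)(t^*).$$

Agent 2 applies $u_2(s_k+t)=a\delta_kv(t)$ for $t\in[2T,W]$. Apart from this, all inputs are zero until the next run. Since $|r_i(s_{k+2})|\le S\delta_k\le a\delta_k$, (6) gives, throughout the experiment,

$$|r_i(t)|\le2ae^{\ell(t-s_k)}\delta_k.\tag{14}$$

From time $s_k+W$, the leader sends the colour of $z=Q_{\delta_k}(x_1(s_k+t^*))$ for $\Psi=2ae^{\ell W}I$. This takes a fixed number of words. By (14), agent 2 decodes $z$ with centre $x_2(s_k+t^*)$. It then computes

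$$y=\frac{x_2(s_k+t^*)-z}{a\delta_k}.$$

The difference $y-y_{\theta^*}$ comes from the initial disagreement, the quantisation error and the linearisation error. By Lemma 1 and (14),

$$|y-y_{\theta^*}|\le\frac{Se^{\ell W}+1}{a}+3\varepsilon We^{2\ell W}\le\frac\gamma2.$$

Agent 2 selects whichever of $\theta',\theta''$ has its prediction farther from $y$, breaking ties by a fixed rule. The selected candidate is not $\theta^*$: if either candidate equals $\theta^*$, the other prediction is more than $\gamma/2$ from $y$.

Agent 2 reports its choice with a flag bit, and the leader announces it in one word. Every agent deletes that candidate from $\mathcal L$. All of this is complete by time $s_k+D$, where $D\ge W$ is a fixed multiple of $T$, independent of $\delta$, $\theta$ and the run.

#### Step 5: Restart and final estimate

Set $\Lambda=2ae^{\ell D+(\ell+\lambda)W}$. The first run starts at time $0$ with scale $\Lambda\delta$ and list $\Theta$. After an experiment at index $k$, the next run starts at $s_k+D$ with scale $\Lambda\delta_k$ and the shortened list. Condition (10) holds for the first run, and it holds for each later run by (14).

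Let $J=\#\Theta$. Condition (11) cannot hold for a list with one element, so there are at most $J$ runs. By construction, in run number $j$,

$$\delta_ke^{\lambda s_k}\le(\Lambda e^{\lambda D})^j\delta.$$

Set $k_1=(\Lambda e^{\lambda D})^{J+1}$ and $\delta^*=\eta/k_1$. For $\delta\le\delta^*$, every scale satisfies

$$\Lambda\delta_k\le k_1\delta e^{-\lambda(s_k+D)}\le\eta.\tag{15}$$

This verifies the smallness assumed in Step 2.

By (12) and (14), for every $t\ge0$ there are a run and an index $k$ with $t\in[s_k,s_k+D]$ and $|r_i(t)|,|u_i(t)|\le\Lambda\delta_k$. Together with (15), this proves (3). ∎

### D. Proof of Theorem 2

Let $K=\frac\rho2B^\top P$. By Assumption 3, the feedback $v=-K\xi$ shows that every $\theta$ is $(q/2)$-stabilisable. Theorem 1(ii) therefore applies, and we keep its constants $T$ and $\delta^*$. It suffices to bring all disagreements below $\delta^*$ at a finite, commonly known time.

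Under the input $u_i=-K(x_i-\hat x)$, Assumption 3 gives

$$\frac{d}{dt}\,r_i^\top Pr_i\le-q\,r_i^\top Pr_i+2r_i^\top PBK(\hat x-x_1).$$

Hence there is $c_1\ge1$ such that, if $|\hat x-x_1|\le b$ on $[s,t]$, then

$$|r_i(t)|\le c_1\big(e^{-q(t-s)/2}|r_i(s)|+b\big).\tag{16}$$

Put $b=e^{3\ell T}\Delta$, where the resolution $\Delta>0$ is so small that

$$e^{2\ell T}(5+6|K|)c_1^2\,b\le\delta^*\tag{17}$$

and

$$\big|\varphi^\vartheta_T(z)-\varphi^\vartheta_T(x)-D\varphi^\vartheta_T(\bar z)(z-x)\big|\le\Delta\tag{18}$$

whenever $\vartheta\in\Omega$, $x,\bar z\in X$ and $|z-x|,|\bar z-x|\le\Delta$. Lemma 1, with horizon $T$ and tolerance $e^{-2\ell T}/T$, shows that (18) holds for small $\Delta$.

*The leader.* The protocol makes successive *attempts*, using as model $\hat\theta$ the successive terms of a dense sequence in $\Omega$. In an attempt starting at $s_0$, put $s_k=s_0+kT$ and $z_k=Q_\Delta(x_1(s_k))$. Select $\bar z_k\in X$ within $\Delta/2$ of $z_k$. At time $s_k$, $k\ge1$, the leader checks two conditions:

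1. The point $z_k$ lies in (8), with centre $\varphi^{\hat\theta}_T(z_{k-1})$ and $\Psi=e^{\lambda T}D\varphi^{\hat\theta}_T(\bar z_{k-1})$.
2. We have $|\varphi^{\hat\theta}_{t-s_j}(z_j)-x_1(t)|\le b$ whenever $s_j\le t\le\min\{s_{j+3},s_k\}$.

If either check fails, word $k$ is "abort". Otherwise, if all the leader's children have raised their flags, it is "go". In either case the attempt ends at $s_{k+2}$.

In the remaining case, word $k$ contains the colour of $z_k$ and the next bit of a self-delimiting description of $z_0$, padded with zeros once complete. Word $0$ contains only the first such bit. By (9), all these words fit.

*The followers.* A follower applies zero input until the description of $z_0$ is complete. It then decodes its stored words in order, correctly by check 1. From then on it uses

$$u_i=-K(x_i-\hat x),\qquad\hat x(t)=\varphi^{\hat\theta}_{t-s_j}(z_j)\quad\text{on }[s_{j+2},s_{j+3}).$$

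It becomes *ready* at the first sampling time at which $\hat x$ is defined and $|x_i-\hat x|\le3c_1b$. Once ready, it projects $x_i-\hat x$ onto $6c_1^2b\,\mathbb B$ before multiplying by $-K$. It raises its flag when it is ready and all its children have raised theirs. Readiness and flags are reset at each new attempt.

Up to the time of any successful check, we have $|\hat x-x_1|\le b$. A follower that becomes ready in this period has $|r_i|\le4c_1b$ at that moment. By (16), it keeps $|r_i|\le5c_1^2b$ during the period, so the projection is inactive.

*Termination.* If an attempt lasted forever, every check would succeed. By (16), every follower would become ready, and the leader would send "go". Thus every attempt ends.

Suppose that $\hat\theta$ is close enough to $\theta$ that

$$3Te^{\ell T}\sup_X|f_0(\cdot,\theta)-f_0(\cdot,\hat\theta)|\le\Delta/2.$$

Then check 2 always succeeds, by (7). Check 1 also succeeds. Indeed, $z_k-\varphi^{\hat\theta}_T(z_{k-1})$ differs from

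$$D\varphi^{\hat\theta}_T(\bar z_{k-1})\big(x_1(s_{k-1})-z_{k-1}\big)\in\Delta\Psi\mathbb B$$

by at most $\Delta/2+\Delta/2+\Delta$, by the quantisation bound, (7) and (18). Such an attempt cannot abort. Since the sequence of models is dense, some attempt ends with "go".

Let "go" be word $k$. All followers are ready and the checks at $s_k$ succeeded, so $|r_i(s_k)|\le5c_1^2b$. On $[s_k,s_{k+2}]$, the projection ensures $|u_i|\le6c_1^2|K|b$. By (6) and (17), $|r_i(s_{k+2})|\le\delta^*$.

At time $s_{k+2}$, all agents start the protocol of Theorem 1(ii) with $\delta=\delta^*$. The conclusion follows from (3). ∎
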